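# Common Trunks and Wasserstein Distances of Random Context-Free Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines the order of the Wasserstein distance between the $N$-node random trees of two probabilistic context-free grammars. The grammars are finite, primitive, branching, and aperiodic, and they are normalized to be critical. The main ground metric is the tree edit distance that inserts and deletes only leaves.

We first show that any two such grammars generate the same tree shape up to small twigs. At a suitable ratio of sizes, their trees can be coupled to contain a common rooted subtree, such that the expected fraction of nodes farther than $h$ from it is asymptotically $O(1/h)$. This order cannot be improved in general.

We then show that, uniformly over compact families of grammars and for all large $N$, the Wasserstein distance between the labeled trees is within constant factors of $N$ times the distance between the rule probabilities. The same holds for the general tree edit distance. Within such a family, a linear-time two-sample test on $K$ trees detects a distance of order $\sqrt{N/K}$, which is optimal in general. In contrast, the empirical Wasserstein distance under leaf edits is $(2-o(1))N$ whenever $\log K=o(N)$, although the true distance is at most $(2-c)N$ for each pair of grammars.

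## 1 Introduction

This article studies what the Wasserstein distance in a tree metric space measures when the trees come from context-free grammars. Tanaka-Ishii and Kobayashi proposed this distance for comparing sentences of length $N$ with random trees. They sought a comparison that is cheap and whose meaning does not drift with $N$ or with the sample size $K$. Their theory fixes the space and lets $K$ grow. It leaves open how the distance between two sources depends on $N$ and on the sources.

Two ground metrics occur in their work. The experiments use the algorithm of Zhang and Shasha (1989) for the general tree edit distance (TED). Their Appendix A defines the space through insertions and deletions of leaves, following Selkow (1977).

The second metric is very rigid. A node cannot be removed before its descendants, and every surviving node keeps its depth, so one extra node near the root can cost order $N$ edits. If two grammars are run from the root with shared randomness, they soon disagree along every long path. One might therefore expect distinct grammars to lie at nearly the maximal distance $2N$.

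We show that this expectation fails for all *admissible* grammars, meaning finite, primitive, branching, aperiodic, and critical ones.

1. Any two admissible grammars can produce exactly the same trunk, with a typical node of either tree within bounded distance of it. Only the ratio of the sizes must be adjusted. At equal sizes, the trees can still share a rooted subtree of linear expected size (Theorem 1).
2. On compact families and for large $N$, the Wasserstein distance between the labeled trees of grammars $\mu,\mu'$ has order $N|\mu-\mu'|$ under both metrics. There is no logarithmic factor and no additive error (Theorem 2).
3. Under leaf edits, the empirical Wasserstein distance misses the true one by order $N$ for every subexponential sample size (Proposition 1). Counting rules instead gives a test with the optimal separation $\sqrt{N/K}$ on these families (Theorem 3).

## 2 Related Work

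Earlier work bears on this article from three directions: scaling limits, common subtrees, and Wasserstein testing.

A random context-free tree is a multitype Galton–Watson tree. Aldous (1993) and, for several types, Miermont (2008) proved that large critical trees have a universal limit after distances are divided by $\sqrt N$. Marckert and Mokkadem (2003) gave quantitative comparisons between the processes that encode such trees. These results allow branch points to move, so they do not bound the leaf edit distance. Theorem 1 is a universality statement without rescaling, in which the common parts are exactly isomorphic. Its proof uses a discrete form of the line-breaking construction of Aldous (1991).

For *independent* single-type trees, Angel *et al.* (2026) proved under moment conditions that the largest common unordered subtree has order $\sqrt N$. For *one* offspring law, Luczak and Winkler (2004) constructed nested couplings of $d$-ary trees of different sizes. Janson (2006) showed that nesting can fail for other laws, and Fleurat (2024) proved it for log-concave laws. To our knowledge, a common subtree of linear size has not been obtained for arbitrary pairs of admissible laws, even with one type. Our auxiliary Lemma 2 adapts the explicit binary growth rule of Caraceni and Stauffer (2020), studied further by Caraceni *et al.* (2024).

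Sommerfeld and Munk (2018) treated the empirical Wasserstein distance on a fixed finite space. Weed and Bach (2019) and Deng *et al.* (2017) related estimation and testing to metric entropy, for distributions without a grammar. For sequences, the transport cost per symbol is the $\bar d$-distance of Ornstein (1973), and Theorem 2 concerns its analogue for trees. Once Theorem 2 is available, the analysis of our test is a standard moment argument, as in Kim *et al.* (2022).

## 3 Context-Free Tree Metric Space

### 3.1 Tree Edit Distances

Trees are finite, rooted, and ordered, with labels in a finite set $A$. The number of nodes of $t$ is $|t|$. The *leaf distance* $m(s,t)$ is the least number of leaf insertions, deletions of non-root leaves, and label changes that turn $s$ into $t$. The general unit-cost TED $m_0$ also allows inner nodes to be inserted and deleted. Thus
$$\big||s|-|t|\big|\le m_0(s,t)\le m(s,t)\le |s|+|t|.$$
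We write $W$ and $W_0$ for the 1-Wasserstein distances based on $m$ and $m_0$.

An *embedding* of an unlabeled tree in $t$ is an injection that preserves the root, the parent relation, and the order of siblings. A *trunk* of $s$ and $t$ is an unlabeled tree $S$ embedded in both. The nodes that survive a sequence of leaf edits form a trunk. Hence, if $\mathrm{tr}(s,t)$ is the largest size of a trunk, then
$$|s|+|t|-2\,\mathrm{tr}(s,t)\le m(s,t)\le |s|+|t|-\mathrm{tr}(s,t).\tag{1}$$
Let $\mathrm{far}_h(t,S)$ count the nodes of $t$ at graph distance greater than $h$ from $S$.

### 3.2 Random Context-Free Trees

Fix $D\ge2$. A *rule* $r=(a\to b_1\cdots b_k)$, with $0\le k\le D$, gives a node labeled $a$ its children. A *grammar* $\mu=(\mu_r)$ is a probability distribution on the rules of each head $a$. Summing over the rules with head $a$, define
$$R(y)_a=\sum_r\mu_r\prod_i y_{b_i},\qquad (Me)_a=\sum_r\mu_r\sum_i e_{b_i},\qquad Q(e,e')_a=\sum_r\mu_r\sum_{i<j}e_{b_i}e'_{b_j}.$$
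Let $P_a$ be the law of the tree generated from $a$, and let $p_a(n)$ be the probability that it has $n$ nodes. The grammar is *admissible* if:

- $M$ is primitive, with Perron eigenvalue $1$;
- some rule with at least two children has positive probability;
- $p_a(n)>0$ for every $a$ and all large $n$.

The tree is then finite almost surely. Let $P_{a,n}$ be its law given size $n$. We fix a root label $o$ and write $P_N^\mu=P_{o,N}$.

The eigenvalue condition is a normalization. Rule weights with the other properties can be rescaled to satisfy it without changing $P_N^\mu$ (Drmota, 1997). In particular, every grammar that gives all rules positive weight is covered.

Let $u,v$ be the positive left and right Perron vectors of $M$, with $u\cdot\mathbf 1=u\cdot v=1$. Put
$$\eta=u\cdot Q(v,v)>0.$$
With one label, $2\eta$ is the offspring variance. Let $\mathrm{cnt}(t)$ be the vector of rule counts of $t$. Norms of vectors are Euclidean. The positive constants $c,C$ may change from line to line.

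The following facts come from standard singularity analysis. Appendix A gives the proof, including the uniformity that we need.

**Lemma 1.** *The following hold uniformly over a compact set of admissible grammars.*

*(1) We have $p_a(n)\le Cn^{-3/2}$. For $n\ge n_0$,*
$$p_a(n)=\kappa_an^{-3/2}\big(1+\kappa_a'/n+O(n^{-2})\big)\ge cn^{-3/2}.$$
*The vector $y_a(z)=\sum_np_a(n)z^n$ satisfies $y(z)=\mathbf 1-v\sqrt{(1-z)/\eta}+O(1-z)$ as $z\uparrow1$.*

*(2) Sufficiently close $\mu,\mu'$ are joined by a smooth path, indexed by $[0,1]$ and of speed at most $C|\mu-\mu'|$, within a fixed compact set of admissible grammars.*

*(3) For large $N$, the covariance matrix of $\mathrm{cnt}$ under $P^\mu_N$ is $O(N)$. Its means under $P_N^\mu$ and $P_N^{\mu'}$ differ by at least $cN|\mu-\mu'|$. Near a grammar with all $\mu_r>0$, we also have $\mathrm{KL}(P_N^\mu\|P_N^{\mu'})\le CN|\mu-\mu'|^2$.*

*(4) For a fixed tree $s$ with root label $a$, the expected number of nodes whose full subtree is $s$ is $(u_aP_a(s)+o(1))N$.*

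The next lemma lets us adjust sizes. It is proved in Appendix B.

**Lemma 2.** *Uniformly over a compact set of admissible grammars, $W(P_{a,n},P_{a,n+1})\le C$ for $n\ge n_0$.*

## 4 Common Trunk of Two Grammars

**Theorem 1.** *Let $\mu,\mu'$ be admissible grammars, possibly with different label sets. Let $N'/N\to\eta'/\eta$. The constants below depend only on the grammars.*

*(1) There are couplings of $T\sim P_N^\mu$ and $T'\sim P_{N'}^{\mu'}$, with a trunk $S$, such that for every integer $h\ge1$,*
$$\limsup_{N\to\infty}\frac1N\,\mathbb E\big[\mathrm{far}_h(T,S)+\mathrm{far}_h(T',S)\big]\le\frac Ch.$$

*(2) Suppose that $\mu$ can produce a node with at least three children and $\mu'$ cannot. Then every choice of couplings and trunks has $\liminf_N N^{-1}\mathbb E\,\mathrm{far}_h(T,S)\ge c/h$.*

*(3) For large $N$, the equal-size laws $P_N^\mu$ and $P_N^{\mu'}$ have a coupling with $\mathbb E\,\mathrm{tr}\ge cN$. Hence $W(P_N^\mu,P_N^{\mu'})\le(2-c)N$.*

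We reveal each tree one path at a time. The rates at which paths appear hardly depend on the grammar, and the errors are summable over all scales.

### 4.1 Revealing a Tree by Random Marks

Take $T\sim P_o$, and let marks arrive at each node as an independent Poisson process of rate $1/\eta$. Let $\sigma_\tau$ be the unlabeled tree spanned by the root and the nodes marked by time $\tau$. Put $z=e^{-\tau/\eta}$, and define
$$w_\tau(\sigma)=\sum_tP_o(t)\,z^{|t|}\,\#\{\text{embeddings of }\sigma\text{ in }t\}.$$

Given $\sigma_\tau=\sigma$ and the positions and times of its marks, the law of $T$ with the embedding of $\sigma$ is proportional to $P_o(t)z^{|t|}$. Hence $\sigma_\tau$ is a Markov chain. A jump attaches a path of $\ell\ge1$ nodes at a *corner*, that is, at a node and a position among its children. If the result is $\sigma^+$, the jump has rate $w_\tau(\sigma^+)/(\eta\, w_\tau(\sigma))$.

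The weight $w_\tau(\sigma)$ is a sum, over labelings of $\sigma$, of a product of bounded nonnegative factors, one for each node. A leaf contributes an entry of $y=y(z)$. A node with one child contributes an entry of $M_\tau=zR'(y)$. A node with two children contributes an entry of a tensor $Q_\tau=Q+O(\sqrt\tau)$. By Lemma 1(1),
$$M_\tau=M-\frac{\sqrt\tau}{\eta}\big(Q(v,\cdot)+Q(\cdot,v)\big)+O(\tau).$$
We perturb the simple eigenvalue $1$. For some $\theta<1$ and all $\tau\le\tau_1$, with $\tau_1$ a small constant, the Perron eigenvalue $\rho$ of $M_\tau$ satisfies
$$\rho=1-2\sqrt\tau+O(\tau),\qquad (M_\tau^\ell)_{ab}=\rho^\ell v_au_b\big(1+O(\sqrt\tau+\theta^\ell)\big).\tag{2}$$
In particular,
$$\rho^\ell\le e^{-\ell\sqrt\tau},\qquad |\rho^\ell-e^{-2\ell\sqrt\tau}|\le C\sqrt\tau\,e^{-\ell\sqrt\tau}.\tag{3}$$

Call a node of $\sigma$ *special* if it is the root, a leaf, or a node with at least two children. Let $d(x)$ be the distance from $x$ to the special nodes. A tree with $k$ leaves has at most $2k$ special nodes, joined by at most $2k-1$ paths. Therefore
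$$w_\tau(\sigma)\le C^k\rho^{|\sigma|},\qquad \sum_{x\in\sigma}\theta^{d(x)}\le Ck.\tag{4}$$

**Lemma 3.** *Let $\tau\le\tau_1$, condition on $\sigma_\tau=\sigma$, and fix $x\in\sigma$ and $\ell\ge1$.*

*(1) The expected number of nodes of $T$ at distance $\ell$ from $x$ whose last ancestor in $\sigma$ is $x$ is at most $Ce^{-\ell\sqrt\tau}$.*

*(2) At each corner of $x$, paths of length $\ell$ are attached at rate*
$$e^{-2\ell\sqrt\tau}+O\Big(e^{-\ell\sqrt\tau}\big(\sqrt\tau+\theta^\ell+\theta^{d(x)}\big)\Big).$$

*Proof.* (1) Condition also on the rules at the nodes of $\sigma$ and on which children belong to $\sigma$. At most $D$ subtrees hang from $x$. One with root label $b$ has law $P_b(s)z^{|s|}/y_b$. Its expected number of nodes at depth $\ell-1$ is $(M_\tau^{\ell-1}y)_b/y_b\le C\rho^\ell$.

(2) When $d=d(x)$ is bounded, this follows from part (1). Otherwise, there are nonnegative vectors $\alpha,\beta$ such that, for the left corner,
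$$w_\tau(\sigma)=\alpha\cdot M_\tau^{2d-1}\beta,\qquad w_\tau(\sigma^+)=\alpha\cdot M_\tau^{d-1}Q_\tau\big(M_\tau^{\ell-1}y,\,M_\tau^{d-1}\beta\big).$$
For the right corner, the arguments of $Q_\tau$ are exchanged. By (2), the ratio of the two weights is $\eta\rho^\ell(1+O(\sqrt\tau+\theta^\ell+\theta^d))$. Now use (3). □

### 4.2 Proof of Theorem 1(1)

**Initial state.** Fix $k\ge2$ and set $\tau_0=k\eta/N$. For each grammar, condition on exactly $k$ marks having arrived by time $\tau_0$. This does not change the later jump rates. Given its size $n$, the tree $T$ still has law $P_n^\mu$, and its size has weights $p_o(n)n^ke^{-kn/N}$.

By Lemma 1(1), both $k|T|/N$ and $k|T'|/N'$ converge, with their moments, to a Gamma$(k-\frac12)$ variable. Thus
$$\limsup_N\frac1N\,\mathbb E\Big[\big||T|-N\big|+\big||T'|-N'\big|\Big]\le\frac C{\sqrt k}.\tag{5}$$

The law of $\sigma_{\tau_0}$ is proportional to $J(\sigma)w_{\tau_0}(\sigma)$, where $J(\sigma)$ counts the sequences of $k$ nodes that include every leaf. Call $\sigma$ *generic* if it has $k$ leaves and $2k-1$ paths, all of length at least $\tau_0^{-1/4}$. For such trees, $J=k!$, and (2) gives
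$$w_{\tau_0}(\sigma)=(1+o(1))\,v_o\eta^{k-1}\rho^{|\sigma|}$$
uniformly as $N\to\infty$. Their total weight has order $\tau_0^{-(2k-1)/2}$.

By (4), the other trees with $k$ leaves have a smaller order of total weight, because they have fewer paths or a short path. Trees with $j<k$ leaves have $J=O(|\sigma|^{k-j})$, so their total weight is $O(\tau_0^{-(k+j-1)/2})$, which is also negligible.

By (3), the initial laws for both grammars are therefore within $o(1)$, in total variation, of the law proportional to $e^{-2\sqrt{\tau_0}|\sigma|}$ on generic trees. We couple them to agree with probability $1-o(1)$. If they disagree, we take the root alone as the trunk. This contributes $o(N)$ far nodes in expectation, because the sizes divided by $N$ have bounded second moments.

**Coupled evolution.** If the initial trees agree, we maintain a trunk $S_\tau$ of $\sigma_\tau$ and $\sigma'_\tau$, starting with the whole initial tree. A node of $S_\tau$ is *clean* if it has exactly one child in each of $S_\tau,\sigma_\tau,\sigma'_\tau$.

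For every clean node, side, and length, let the two chains jump together at the smaller of their two rates. The new path is then added to $S_\tau$. All remaining jumps occur in one chain only and are called *unmatched*. At time $\tau_1$, put $S=S_{\tau_1}$, and sample $T,T'$ from their conditional laws given $\sigma_{\tau_1},\sigma'_{\tau_1}$.

Each chain retains its own rates with respect to the joint history. The marginals are therefore correct, and Lemma 3 holds conditionally on that history.

Let $k_\tau$ be the total number of leaves of $\sigma_\tau$ and $\sigma'_\tau$. For $\tau_0\le\tau\le\tau_1$ and large $N$,
$$\mathbb E\,k_\tau\le CN\tau,\qquad \mathbb E|\sigma_\tau|\le CN\sqrt\tau,\tag{6}$$
with $C$ independent of $k$. The first bound follows by counting marks. For the second, the total jump rate is at most the conditional mean of $|T|/\eta$. By Lemma 3(2), every node with $d(x)$ above a suitable constant contributes at least $c/\sqrt\tau$ to this rate, provided that $\tau_1$ is small. There are only $O(k_\tau)$ other nodes.

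The trunk has $O(k_\tau)$ nodes that are not clean. By Lemma 3 and (4), unmatched paths of length $\ell$ are attached to the trunk at total rate at most
$$Ce^{-\ell\sqrt\tau}\big((\sqrt\tau+\theta^\ell)|\sigma_\tau|+k_\tau\big).\tag{7}$$

**Counting far nodes.** Consider a node of $T$ farther than $h$ from $S$. Let $x$ be its last ancestor in $S$, and let $x'$ be the next ancestor.

If $x'\notin\sigma_{\tau_1}$, Lemma 3(1) and (6) bound the expected number of such nodes by $CNe^{-ch}$.

Otherwise, $x'$ is the first node of an unmatched path that was attached to the trunk at $x$. Suppose that this path has length $\ell$ and appears at time $\tau$. By Lemma 3(1), the conditional expected number of nodes in the subtree of $x'$ that are farther than $h$ from $x$ is at most
$$C\sum_{i=1}^\ell\ \sum_{j\ge0:\ i+j>h}e^{-j\sqrt\tau}\le C\ell\,\tau^{-1/2}e^{-(h-\ell)\sqrt\tau/2}.$$
Multiply by (7), sum over $\ell$, and integrate over time. By (6), the expected number of these nodes is at most
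$$C\int_{\tau_0}^{\tau_1}\tau^{-1/2}e^{-h\sqrt\tau/2}\left(\frac{\mathbb E|\sigma_\tau|}{\sqrt\tau}+\frac{\mathbb E k_\tau}{\tau}\right)d\tau\le CN\int_0^\infty\frac{e^{-h\sqrt\tau/2}}{\sqrt\tau}\,d\tau=\frac{4CN}{h}.$$
The same argument applies to $T'$.

**Exact sizes.** By Lemma 2 and (5), we can edit $T,T'$ into trees with laws $P_N^\mu,P_{N'}^{\mu'}$, using at most $CN/\sqrt k$ edits in expectation. The nodes of $S$ that survive in both trees form a trunk.

A newly far node was either inserted or lies at most $h$ generations below a lost node of $S$. Hence each edit accounts for at most $CD^{h+1}$ additional far nodes. For fixed $k$, the limit superior in the theorem is thus at most $C/h+CD^{h+1}/\sqrt k$. Letting $k$ grow sufficiently slowly with $N$ proves part (1) for all $h$ at once. □

### 4.3 Proof of Theorem 1(2) and (3)

(2) Call a tree *deep* if its size lies in $[Bh^2,2Bh^2]$ and at least half of its nodes have depth at least $h$. Under $P_b$, the expected number of nodes of depth less than $h$ is $O(h)$. Lemma 1(1) and Markov's inequality give
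$$P_b(\text{deep})\ge \frac{c}{\sqrt B\,h}-\frac C{Bh}\ge\frac{c'}h$$
for a large constant $B\ge n_0$.

Fix a rule of positive probability with at least three children. Consider the nodes that use this rule, whose first three subtrees are deep, and whose other subtrees have size $n_0$. By their sizes, none of these nodes descends from another. By Lemma 1(4), their expected number is asymptotically at least $cN/h^3$.

A trunk has at most two children at each node. It therefore misses one deep subtree below each of these nodes. Each missed subtree contributes at least $Bh^2/2$ far nodes, which proves the bound.

(3) Consider the one-label grammar with offspring probabilities $\frac14,\frac12,\frac14$ on $\{0,1,2\}$. Its conditioned tree $B_n$ is the shape of a uniform binary tree with $n$ nodes. Luczak and Winkler (2004) proved that these trees can be coupled so that $B_n$ embeds in $B_{n'}$ for $n\le n'$.

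Assume $\eta\ge\eta'$, and take $n=\lfloor N/(4\eta)\rfloor$ and $n'=\lfloor N/(4\eta')\rfloor$. Part (1) gives a trunk $S$ of $T\sim P_N^\mu$ and $B_n$. It also gives a trunk $S'$ of $B_{n'}$ and $T'\sim P_N^{\mu'}$. After the three couplings are glued, $S\cap S'$ is a trunk of $T$ and $T'$.

For a large constant $h$, at least $n/2$ nodes of $B_n$ are, in expectation, within $h$ of both $S$ and $S'$. The ancestor $h$ generations above such a node, or the root if there is none, lies in $S\cap S'$. Hence $\mathbb E|S\cap S'|\ge n/2^{h+2}$. The bound on $W$ follows from (1). □

## 5 Distance Between Two Grammars

Theorem 1 does not show that close grammars have close laws. The next theorem does, with the exact order.

**Theorem 2.** *Let $\mathcal K$ be a compact set of admissible grammars on the same labels. There are $c,C,N_0$ such that, for all $\mu,\mu'\in\mathcal K$ and $N'\ge N\ge N_0$,*
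$$c\big(N'-N+N|\mu-\mu'|\big)\le W_0(P_N^\mu,P_{N'}^{\mu'})\le W(P_N^\mu,P_{N'}^{\mu'})\le C\big(N'-N+N|\mu-\mu'|\big).$$

We differentiate the law with respect to the grammar. A change of rule is expensive when large subtrees hang below it. The smallest of three independent subtrees has finite mean size, so terms involving three subtrees are harmless. We show that the terms involving one or two subtrees telescope along the tree.

### 5.1 Orders of Signed Measures

A signed measure $X$ on trees belongs to $\mathcal B_0$ if $|X|\{s:|s|=n\}\le Cn^{-3/2}$ for all $n$. For $i\ge1$, it belongs to $\mathcal B_i$ if $X=\int(\delta_s-\delta_{s'})\,d\pi$ for a positive measure $\pi$ on pairs of distinct trees satisfying
$$\pi\big\{n\in\{|s|,|s'|\},\ m(s,s')\ge j\big\}\le Cn^{-3/2}j^{-(i-1)/2}\qquad(n,j\ge1).\tag{8}$$
The infimum of the possible $C$ is a countably subadditive norm, and $\mathcal B_0\supset\mathcal B_1\supset\cdots$. If $m(s,s')\ge j$, one of the sizes is at least $j/2$. Thus (8) implies
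$$\pi\{m\ge j\}\le Cj^{-i/2}.\tag{9}$$
We write $X\equiv X'$ when $X-X'\in\mathcal B_3$, componentwise for vectors.

A *pattern* $\gamma$ is a tree in which some leaves are holes. The measure $\gamma(X_1,\dots,X_k)$ is the image of $X_1\otimes\cdots\otimes X_k$ under filling the holes.

**Lemma 4.** *(1) If $X_l\in\mathcal B_{i_l}$, then $\gamma(X_1,\dots,X_k)\in\mathcal B_{i_1+\dots+i_k}$.*

*(2) If $\gamma,\gamma'$ differ by leaf edits and label changes that leave the holes intact, then $\gamma(X_1,\dots,X_k)\equiv\gamma'(X_1,\dots,X_k)$ for $X_l\in\mathcal B_0$.*

*In both cases, the norm is at most the product of the input norms times a constant depending on the patterns.*

*Proof.* Extend the definitions to tuples of trees by adding sizes and distances. Filling holes does not increase distances, and it shifts sizes by a constant. For (1), it therefore suffices to treat a product of two factors, of orders $i$ and $i'$.

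If one order is zero, use the fact that the convolution of $n^{-3/2}$ with itself is $O(n^{-3/2})$.

Otherwise, write $(\delta_s-\delta_{s'})\otimes(\delta_t-\delta_{t'})$ as two differences along the coordinate with the smaller distance. The new distance is at least $j$ only if both old distances are. If a new endpoint has size $n$, one of its coordinates has size at least $n/2$. Apply (8) to that coordinate and (9) to the other. The resulting bound is $Cn^{-3/2}j^{-(i+i'-1)/2}$, as required.

For (2), pair the two fillings of each tuple. Their distance is bounded. □

### 5.2 Summing over Contexts

A *context* is a pattern with one hole. Its weight $\omega_a(\gamma)$ is the product of the rule probabilities at its other nodes, with the hole counted as having label $a$. The weight is zero unless the root label is $o$. Any tree may be placed in the hole, whatever its root label.

Let $F$ be 1-Lipschitz for $m$, with mean zero under $P_N^\mu$. Then $|F(t)|\le|t|+N$. For a vector $Z=(Z_a)$ of measures, define
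$$G_a(s)=\sum_{\gamma:\,|\gamma(s)|=N}\omega_a(\gamma)F(\gamma(s)),\qquad \Lambda(Z)=\sum_a\int G_a\,dZ_a.$$
Regard each rule as a pattern, and put
$$(\mathcal DZ)_a=\sum_{r=(a\to b_1\cdots b_k)}\mu_r\sum_{i=1}^k r(P_{b_1},\dots,Z_{b_i},\dots,P_{b_k}).$$

**Lemma 5.** *We have $|\Lambda(Z-\mathcal DZ)|\le CN^{-1/2}\|Z\|_{\mathcal B_0}$ and $|\Lambda(Z)|\le CN^{-1/2}\|Z\|_{\mathcal B_3}$.*

*Proof.* Every nontrivial context splits uniquely at the parent of its hole. Hence
$$\Lambda(Z-\mathcal DZ)=\sum_{|s|=N}Z_o(s)F(s),$$
which gives the first bound.

For the second, put $k(s)=N+1-|s|$. The function $G_a$ vanishes when $k(s)\le0$. We claim that, for trees of size at most $N$,
$$|G_a(s)|\le CNk(s)^{-1/2},\qquad |G_a(s)-G_a(s')|\le CNk(s)^{-3/2}\quad\text{if }m(s,s')=1.\tag{10}$$

Fix a tree $t_a$ of size $n_0$ with $P_a(t_a)\ge c$. Let $F_s(t)=\sum_{\gamma:\gamma(t_a)=t}F(\gamma(s))$. With $n=N-|s|+n_0\asymp k(s)$,
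$$G_a(s)=\frac{p_o(n)}{P_a(t_a)}\int F_s\,dP_n^\mu .$$
On trees of size $O(N)$, we have $|F_s(t)|\le CN|t|$ and $|F_s(t)-F_{s'}(t)|\le|t|$.

On these trees, $F_s$ is also $CN$-Lipschitz. Indeed, one edit of $t$ destroys at most one occurrence of $t_a$ as a full subtree and creates at most one. It changes every other summand by at most $1$. Now (10) follows from Lemma 2 and the bound $|p_o(n+1)-p_o(n)|\le Cn^{-5/2}$.

For arbitrary $s,s'$ at distance $d$, (10) gives
$$|G_a(s)-G_a(s')|\le CN\sum_{k\in\{k(s),k(s')\},\ k\ge1}k^{-3/2}\min(d,k).$$
To see this, follow a geodesic if $d\le k/2$ for one of the endpoints. Otherwise, use the first bound of (10) at each endpoint.

Integrate against a measure $\pi$ satisfying (8) with $i=3$ and constant $1$. By (9), $\int d\,d\pi\le C$, so endpoints of size at most $N/2$ contribute $O(N^{-1/2})$. The other endpoints contribute at most
$$CN\cdot N^{-3/2}\sum_{k\ge1}k^{-3/2}\sum_{j\le k}j^{-1}=O(N^{-1/2}).\qquad\square$$

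### 5.3 Proof of Theorem 2

**Reduction of the upper bound.** By Lemma 2, we may take $N'=N$. Since $W\le2N$, we may also assume that $\mu,\mu'$ are close.

Consider a point on the path of Lemma 1(2), and denote derivatives along the path by dots. All grammars on the path are admissible, so $\dot\mu$ sums to zero over each head, and $u\cdot\dot Mv=0$. Set
$$f_a=\sum_{r=(a\to b_1\cdots b_k)}\dot\mu_r\,r(P_{b_1},\dots,P_{b_k}).$$
Center a 1-Lipschitz function $F$ at this point. By the product rule, the derivative of its mean under $P_N^\mu$ is $\Lambda(f)/p_o(N)$. We will find $Z\in\mathcal B_0^A$ with
$$f\equiv Z-\mathcal DZ,\tag{11}$$
where the norms of $Z$ and of the remainder are $O(|\dot\mu|)$. Lemma 5 then bounds the derivative by $CN|\dot\mu|$. Integration along the path and Kantorovich–Rubinstein duality give the upper bound.

**Expansion.** Let $\bullet$ be a fixed one-node tree, and put $X_a=P_a-\delta_\bullet\in\mathcal B_1$. Let $U$ and $Y$ be the patterns consisting of a root labeled $o$ with one hole and two holes, respectively. Let $Q\langle X,X'\rangle$ denote $Q$ with each product $e_be'_{b'}$ replaced by $Y(X_b,X'_{b'})$.

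Substitute $P_b=\delta_\bullet+X_b$ in $P_a=\sum_r\mu_r\,r(P_{b_1},\dots,P_{b_k})$ and in the definitions of $f$ and $\mathcal D$. By Lemma 4, terms with three factors in $\mathcal B_1$ lie in $\mathcal B_3$. Modulo $\mathcal B_3$, we may also remove the leaves $\bullet$ and change the root label. For $Z\in\mathcal B_1^A$, this gives
$$(I-MU)X\equiv Q\langle X,X\rangle,\qquad f\equiv\dot MUX+\dot Q\langle X,X\rangle,\tag{12}$$
$$\mathcal DZ\equiv MUZ+Q\langle X,Z\rangle+Q\langle Z,X\rangle.\tag{13}$$

Let $\mathcal A$ be the algebra of power series $\alpha(x)=\sum\alpha_\ell x^\ell$ with $\sum|\alpha_\ell|(1+\delta)^\ell<\infty$, for a small $\delta>0$. The operator $U^\ell$ has norm at most $(1+\ell)^{3/2}$ on each $\mathcal B_i$, so $\alpha(U)$ is bounded there. The map $\alpha\mapsto(\alpha-\alpha(1))/(1-x)$ is bounded on $\mathcal A$.

Put $\Pi=vu^{\mathsf T}$. By primitivity, $H(x)=\sum_{\ell\ge0}(M^\ell-\Pi)x^\ell$ has entries in $\mathcal A$, and
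$$H(x)(I-Mx)=(I-Mx)H(x)=I-\Pi.$$

**Reduction to one measure.** Let $X_*=u\cdot X$. By (12), $(I-MU)X\in\mathcal B_2^A$. Applying $H(U)$ and $u$ to this vector shows that
$$X-vX_*\in\mathcal B_2^A,\qquad (1-U)X_*\in\mathcal B_2.$$
Consequently, $\alpha(U)X_*-\alpha(1)X_*\in\mathcal B_2$ for $\alpha\in\mathcal A$.

Set $V=Y(X_*,X_*)$ and $q=Q(v,v)$. Lemma 4 and (12) now give $(I-MU)X\equiv qV$. Applying $u$ and $H(U)$ once more yields
$$V\equiv\eta^{-1}(1-U)X_*,\qquad X\equiv\xi(U)X_*,\qquad \xi(x)=v+\eta^{-1}(1-x)H(x)q.$$
Therefore $f\equiv\varphi(U)X_*$, where
$$\varphi(x)=x\dot M\xi(x)+\eta^{-1}(1-x)\dot Q(v,v),\qquad u\cdot\varphi(1)=u\cdot\dot Mv=0.$$
For $\alpha\in\mathcal A^A$, (13) similarly gives $(I-\mathcal D)\,\alpha(U)X_*\equiv(\mathcal L\alpha)(U)X_*$, where
$$(\mathcal L\alpha)(x)=(I-Mx)\alpha(x)-\eta^{-1}(1-x)\big(Q(v,\alpha(1))+Q(\alpha(1),v)\big).$$

**Solving $\mathcal L\alpha=\varphi$.** The constant vector $\alpha_1=H(1)\varphi(1)$ satisfies $(\mathcal L\alpha_1)(1)=\varphi(1)$. Thus $\varphi-\mathcal L\alpha_1$ is divisible by $1-x$.

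Next, $\mathcal Lv=(1-x)(v-2q/\eta)$, and $u\cdot(v-2q/\eta)=-1$. We can therefore choose a scalar $\beta$ such that
$$\varphi-\mathcal L(\alpha_1+\beta v)=(1-x)\chi(x),\qquad u\cdot\chi(1)=0.$$

Finally, $\alpha_2=(1-x)H\chi+\Pi\chi$ vanishes at $x=1$ and satisfies $(I-Mx)\alpha_2=(1-x)\chi$. Hence $\alpha=\alpha_1+\beta v+\alpha_2$ solves the equation, and $Z=\alpha(U)X_*$ satisfies (11). The construction is linear in $\dot\mu$, and every operation is bounded uniformly on compact sets of grammars. This proves the upper bound.

**Lower bound.** A general edit changes the rules at no more than two nodes, so $\mathrm{cnt}$ is 4-Lipschitz for $m_0$. Lemma 1(3) gives $W_0(P_N^\mu,P_N^{\mu'})\ge cN|\mu-\mu'|$. By Lemma 2,
$$W_0(P_N^\mu,P_{N'}^{\mu'})\ge cN|\mu-\mu'|-C(N'-N).$$
The same distance is at least $N'-N$. A convex combination of these two bounds completes the proof. □

Note that merging or erasing labels does not increase either metric. The upper bound therefore also covers unlabeled and signed trees generated by a grammar with hidden labels. The lower bound uses the labels.

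## 6 Statistical Test for Two Grammars

We now observe two independent samples of $K$ independent trees, one from $P_N^\mu$ and one from $P_N^{\mu'}$.

### 6.1 The Empirical Distance

**Proposition 1.** *Let $\mu,\mu'$ be admissible, and let $T\sim P_N^\mu$ and $T'\sim P_N^{\mu'}$ be independent. For every $\varepsilon>0$, there are $c,C>0$ such that*
$$\mathbb P\big(\mathrm{tr}(T,T')\ge\varepsilon N\big)\le Ce^{-cN}.$$
*Hence, if $\log K=o(N)$, the distance $W$ between the two empirical measures, divided by $N$, tends to $2$ in probability.*

*Proof.* Take a large constant $L$, and put $\tau=L^{-3/2}$ and $k=\lceil\tau N\rceil$. We use the weights of Section 4.1. Passing from $P_o(t)z^{|t|}$ to $P_N^\mu$ costs a factor $z^{-N}/p_o(N)\le N^{3/2}C^k$.

Given a trunk $S$ of size at least $\varepsilon N>L$, let $\sigma$ consist of its nodes whose subtree in $S$ has more than $L$ nodes.

Suppose first that $\sigma$ has at least $k$ leaves. Take the subtree spanned by $k$ of them, and shorten its final paths until each leaf has a sibling. The result has one of at most $C^k$ branching structures and at most $k$ free path lengths. Each leaf carries more than $L$ nodes in both $T$ and $T'$, which replaces its factor $y_a$ by $O(L^{-1/2})$ in each tree. By independence and the argument for (4), the expected number of such common embeddings is at most
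$$N^3C^kL^{-k}\tau^{-k/2}=N^3(CL^{-1/4})^k.$$

Suppose instead that $\sigma$ has fewer than $k$ leaves. Then
$$\varepsilon N\le|S|\le\Psi:=|\sigma|+\sum_s\min(|s|,L),$$
where $s$ ranges over the subtrees of $T$ hanging from $\sigma$. Insert the factor $e^{\lambda\Psi}$ in $w_\tau(\sigma)$, with $\lambda=c_1L^{-5/4}$. This multiplies each node factor by $e^\lambda$. It also increases the weight $y_b$ of each hanging subtree by $O(\lambda\sqrt L)=O(c_1\sqrt\tau)$.

For small $c_1$, (2) shows that the powers of the modified matrix $M_\tau$ are still $O(e^{-\ell\sqrt\tau})$. Summing over branching structures and path lengths gives at most $(C/\tau)^k$. By Markov's inequality, this case has probability at most
$$N^{3/2}\exp\big(k\log(C/\tau)-\lambda\varepsilon N\big).$$

Both bounds are exponentially small in $N$ when $L$ is large. The last statement follows from (1) and a union bound over the $K^2$ pairs. □

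Together with Theorem 1(3), this shows that the empirical distance has an error of order $N$ for every pair of admissible grammars. The statement concerns leaf edits only. It does not by itself determine the power of a permutation test based on that distance.

### 6.2 An Optimal Test

Let $x_1,\dots,x_{2K}$ be the rule-count vectors of the observed trees, with overall mean $\bar x$. Let $\Delta$ be the squared distance between the two sample means. Its average over all reassignments into two groups of size $K$ is
$$\bar\Delta=\frac{2}{K(2K-1)}\sum_i|x_i-\bar x|^2.$$
Define $\hat p=\min(1,\bar\Delta/\Delta)$, with $\hat p=1$ if $\Delta=0$. For a fixed set of rules, this takes $O(KN)$ time.

**Theorem 3.** *Let $\mathcal K$ be as in Theorem 2. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $N\ge N_0$ and $K\ge2/\alpha$. The constants depend only on $\mathcal K,\alpha,\beta$.*

*(1) Rejecting when $\hat p\le\alpha$ has level $\alpha$ for every common distribution of the two samples. The power is at least $1-\beta$ whenever $\mu,\mu'\in\mathcal K$ and $W(P_N^\mu,P_N^{\mu'})\ge C\sqrt{N/K}$.*

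*(2) Suppose that $\mathcal K$ contains all admissible grammars near one with all $\mu_r>0$. Then no level-$\alpha$ test has power $1-\beta$ against every pair in $\mathcal K$ with $W_0(P_N^\mu,P_N^{\mu'})\ge c\sqrt{N/K}$.*

*Proof.* (1) The level follows from exchangeability and Markov's inequality.

Let $\Sigma$ be the sum of squares within the two samples. Then
$$\frac{\bar\Delta}{\Delta}=\frac1{2K-1}+\frac{2\Sigma}{K(2K-1)\Delta}.$$
The first term is at most $\alpha/2$. By Lemma 1(3) and Markov's inequality, with probability at least $1-\beta$,
$$\Sigma\le C'KN,\qquad \sqrt\Delta\ge cN|\mu-\mu'|-C'\sqrt{N/K}.$$
Theorem 2 gives $N|\mu-\mu'|\ge cW$. The second term is therefore at most $\alpha/2$ when $C$ is large.

(2) Start from the grammar $\mu$ with positive entries. Add $\varepsilon,-2\varepsilon,\varepsilon$ to the probabilities of $o\to\emptyset$, $o\to o$, and $o\to oo$. This preserves $M$, so it gives some $\mu'\in\mathcal K$ for small $\varepsilon$.

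Take $\varepsilon=c_1/\sqrt{NK}$. Theorem 2 gives $W_0\ge cc_1\sqrt{N/K}$. By Lemma 1(3) and Pinsker's inequality, the laws of the data under $(\mu,\mu)$ and $(\mu,\mu')$ are within $Cc_1$ in total variation. The power is thus at most $\alpha+Cc_1$, which is less than $1-\beta$ for small $c_1$. □

Since $W_0\le W$, the separation $\sqrt{N/K}$ is optimal for both ground metrics.

## 7 Conclusion

Admissible context-free grammars all generate the same trunk once their sizes are matched through the single constant $\eta$. Under a suitable coupling, almost all of the difference between their tree shapes lies in small twigs. The Wasserstein distance per node is, up to constants, the distance between the rule probabilities, uniformly in large $N$. For these sources it is thus a stable measure of difference, and it can be tested optimally without computing an edit distance.

We have not proved that $W(P_N^\mu,P_N^{\mu'})/N$ converges, and we have not tracked how the constants depend on the number of labels. Unbounded degrees and non-primitive grammars, which include some unsmoothed treebank grammars, also remain open.

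## Appendix

### A Proof of Lemma 1

We follow the method of Drmota (1997). Fix an admissible $\mu$, and let complex rule weights $w$ range over a small ball around it. Let $p_a(n;w)$ be the total weight of the trees of size $n$ with root label $a$. The generating functions solve $y=zR_w(y)$.

At $(z,y,w)=(1,\mathbf 1,\mu)$, the map
$$(z,y)\mapsto\big(y-zR_w(y),\ u\cdot(\mathbf 1-y)\big)$$
has an invertible derivative. Nearby solutions therefore form a curve that is analytic in $s=u\cdot(\mathbf 1-y)$ and $w$. At $w=\mu$, expansion gives
$$y=\mathbf 1-sv+O(s^2),\qquad z=1-\eta s^2+O(s^3).$$
Thus $z$ has a unique nearby critical point as a function of $s$. It is the point $(\zeta(w),y^*(w))$ of the curve at which $I-zR_w'(y)$ is singular. It depends analytically on $w$, and locally $y$ is analytic in $w$ and $\sqrt{1-z/\zeta(w)}$.

For $w=\mu$, $|z|\le1$, and $z\ne1$, aperiodicity gives $|y_a(z)|<1$ for all $a$. The moduli of the entries of $zR'(y)$ are then bounded by those of $M$, strictly in some entry. Its spectral radius is therefore less than $1$.

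The implicit function theorem and compactness now continue $y(\zeta(w)z;w)$ to a fixed $\Delta$-domain at $z=1$. The transfer theorem (Flajolet and Sedgewick, 2009, Chapter VI) turns a uniform error $O(|1-z|^{5/2})$ on this domain into a uniform coefficient error $O(n^{-7/2})$. Hence
$$p_a(n;w)=\kappa_a(w)\zeta(w)^{-n}n^{-3/2}\big(1+\kappa_a'(w)/n+O(n^{-2})\big),\tag{14}$$
with $\kappa_a(\mu)=v_a/(2\sqrt{\pi\eta})>0$. For admissible $w$, the critical point is $(1,\mathbf 1)$. This proves (1).

For nonnegative $w$, define $\hat w_r=\zeta w_r\prod_iy^*_{b_i}/y_a^*$. This is a grammar whose support contains that of $\mu$. Its mean matrix is similar to $\zeta R_w'(y^*)$, so it has eigenvalue $1$. Because the matrix is close to $M$, this is its Perron eigenvalue. Thus $\hat w$ is admissible, and $\hat w=w$ for admissible $w$. Applying this analytic map to a line segment proves (2).

By (14), for large $N$,
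$$\log p_o(N;w)=-N\log\zeta(w)-\tfrac32\log N+e_N(w),$$
where $e_N$ is analytic and bounded uniformly in $N$. Cauchy's estimates bound its derivatives on a smaller ball.

Differentiate $y^*=\zeta R_w(y^*)$ and multiply by $u$. At an admissible point, this gives $\partial\zeta/\partial w_r=-u_a$, where $a$ is the head of $r$. The mean count of $r$ is $w_r\,\partial_r\log p_o$. It therefore equals $Nu_a\mu_r$ plus a term that is bounded and Lipschitz uniformly in $N$. The grammar is a Lipschitz function of the vector $(u_a\mu_r)_r$, by normalization over each head. This proves the bound on the means in (3).

The covariance matrix is the Hessian of $\log p_o$ in the logarithms of the positive weights, so it is $O(N)$. The relative entropy is the second-order Taylor remainder of the same function. This completes (3).

The contexts with hole label $a$ and $n-1$ other nodes have total weight
$$\frac{\partial p_o(n;w)}{\partial w_{a\to\emptyset}}=(u_an+O(1))\,p_o(n).$$
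Taking $n=N-|s|+1$ proves (4). A finite cover gives uniformity over compact sets. □

### B Proof of Lemma 2

The growth rule of Caraceni and Stauffer (2020) is
$$g(i,j)=\frac{(i+1)(2i+1)(i+3j+3)}{(i+j+1)(i+j+2)(2i+2j+3)}\le3\Big(\frac{i+1}{i+j+2}\Big)^2.$$
Put $\phi(j)=2(j+1)/(2j-1)$. Direct expansion gives $g(i,j)+g(j,i)=1$ and, for $i,j\ge1$,
$$g(i-1,j)\phi(i)+g(j-1,i)\phi(j)=\phi(i+j+1).$$

Define probabilities $q_i(x)$ for $x\in\mathbb Z_{\ge0}^k$ recursively. For $k=1$, put $q_1=1$. For $k\ge2$, let $j=x_2+\dots+x_k+k-2$, and put
$$q_1(x)=g(x_1,j),\qquad q_i(x)=g(j,x_1)\,q_{i-1}(x_2,\dots,x_k)\quad(i\ge2).$$
Induction on $k$ gives
$$q_i(x)\le3^k\Big(\frac{x_i+1}{\sum_lx_l+k}\Big)^2,\qquad \sum_iq_i(x-e_i)\phi(x_i)=\phi\Big(\sum_lx_l+k-1\Big),\tag{15}$$
where the identity requires all $x_i\ge1$.

By primitivity and branching, there is a depth $L$ at which every root label can have at least two descendants. Describe a large tree by its labeled top $\alpha$ through depth $L$ and by the sizes $x_1,\dots,x_k$ of the subtrees rooted at that depth. Here $1\le k\le D^L$. Under $P_{a,n}$, these data have law
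$$\pi_n(\alpha,x)=\mu(\alpha)\prod_ip_{b_i}(x_i)\big/p_a(n),$$
where $b_i$ are the labels at depth $L$ and $\mu(\alpha)$ is the probability of the top. Given the data, the subtrees are independent, with laws $P_{b_i,x_i}$.

Lemma 1(1) gives $p_b(j-1)/p_b(j)=\phi(j)+O(j^{-2})$ for $j>n_0$. We also have $\sum_ix_i=n+O(1)$ and $q_i(x-e_i)\le C(x_i/n)^2$. Thus (15) yields
$$\sum_{i:\,x_i>n_0}\pi_n(\alpha,x-e_i)\,q_i(x-e_i)=\big(1+O(n^{-2})\big)\,\pi_{n+1}(\alpha,x).$$

Sample $(\alpha,x)$ from $\pi_n$ and an index $I$ from $q(x)$. By the last display, we can couple these with a sample from $\pi_{n+1}$ that equals $(\alpha,x+e_I)$, with $x_I\ge n_0$, outside an event of probability $O(n^{-2})$. On the good event, use identical subtrees at all indices other than $I$, and an optimal coupling at $I$. On the bad event, the cost is at most $2n+1$. Hence $\Gamma(n)=\max_aW(P_{a,n},P_{a,n+1})$ satisfies
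$$\Gamma(n)\le C/n+\max_a\mathbb E\big[\Gamma(x_I);\,x_I\ge n_0\big].$$

We always have $x_I<n$. Moreover, all $x_i$ are at most $2n/3$ with probability at least $cn^{-1/2}$. To see this, fix a top with $k\ge2$, give size $n_0$ to all but two subtrees, and sum over balanced sizes of those two. Therefore $\mathbb E\,x_I^{-1/2}\ge n^{-1/2}+c/n$ for large $n$.

Choose $B\ge C/c$ large enough to cover the remaining finitely many $n$. Induction then gives $\Gamma(n)\le B(2-n^{-1/2})$ for all $n\ge n_0$. All choices are locally uniform in the grammar. □

## References

Aldous, D. (1991). The continuum random tree I. *Annals of Probability*, **19**, 1–28.

Aldous, D. (1993). The continuum random tree III. *Annals of Probability*, **21**, 248–289.

Angel, O., Atamanchuk, C., Brandenberger, A., Donderwinkel, S., and Khanfir, R. (2026). The largest common subtree of two random trees. arXiv:2601.00119.

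Caraceni, A. and Stauffer, A. (2020). Polynomial mixing time of edge flips on quadrangulations. *Probability Theory and Related Fields*, **176**, 35–76.

Caraceni, A., Curien, N., and Stephenson, R. (2024). Where do (random) trees grow leaves? arXiv:2401.07891.

Deng, S., Li, W., and Wu, X. (2017). Wasserstein identity testing. arXiv:1710.10457.

Drmota, M. (1997). Systems of functional equations. *Random Structures & Algorithms*, **10**, 103–124.

Flajolet, P. and Sedgewick, R. (2009). *Analytic Combinatorics*. Cambridge University Press.

Fleurat, W. (2024). Growing conditioned BGW trees with log-concave offspring distributions. arXiv:2411.03065.

Janson, S. (2006). Conditioned Galton–Watson trees do not grow. In *Fourth Colloquium on Mathematics and Computer Science*, DMTCS Proceedings AG, pages 331–334.

Kim, I., Balakrishnan, S., and Wasserman, L. (2022). Minimax optimality of permutation tests. *Annals of Statistics*, **50**, 225–251.

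Luczak, M. and Winkler, P. (2004). Building uniformly random subtrees. *Random Structures & Algorithms*, **24**, 420–443.

Marckert, J.-F. and Mokkadem, A. (2003). The depth first processes of Galton–Watson trees converge to the same Brownian excursion. *Annals of Probability*, **31**, 1655–1678.

Miermont, G. (2008). Invariance principles for spatial multitype Galton–Watson trees. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **44**, 1128–1161.

Ornstein, D. S. (1973). An application of ergodic theory to probability theory. *Annals of Probability*, **1**, 43–58.

Selkow, S. M. (1977). The tree-to-tree editing problem. *Information Processing Letters*, **6**, 184–186.

Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *Journal of the Royal Statistical Society, Series B*, **80**, 219–238.

Tanaka-Ishii, K. and Kobayashi, K. Simple Wasserstein two-sample statistical test in a tree metric space applied to sentences in comparison with random trees. Manuscript.

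Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, **25**, 2620–2648.

Zhang, K. and Shasha, D. (1989). Simple fast algorithms for the editing distance between trees and related problems. *SIAM Journal on Computing*, **18**, 1245–1262.
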